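# Revivals in random parity networks – a limit to the exact solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The annealed equation for the magnetization of a random Boolean network is exact when the size $N$ diverges at fixed time. We show that it cannot be made uniform in time, even when its solution relaxes to a stable fixed point. In noiseless networks of parity gates with $k\ge3$ inputs, with probability close to one, all but a small fraction of the sites become exactly periodic after a number of steps independent of $N$. The early relaxation is therefore replayed forever, although the dynamics is irreversible. For independent initial spins of mean $m_0\in(0,1)$, the equation is then violated, by an amount independent of $N$, before the time $e^{Nm_0^2}$. In a variant with six states per site, a revival changes the macroscopic state permanently.

---

Kauffman's model of gene regulation [1] consists of $N$ binary variables, each updated by a fixed Boolean function of $k$ randomly chosen ones. Every trajectory ends on a cycle, and much of the interest of the model lies in these attractors.

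Most of what is known about large networks comes from the annealed approximation [2], which redraws the network at every step. Its classical justification [3,4] is that the recent ancestors of a site form a tree, which limits it to times at most of order $\log N$. Mozeika and Saad [5,6] solved the quenched dynamics for an arbitrary distribution of gates, taking $N\to\infty$ at fixed time. They recovered the annealed equations for the magnetization and the Hamming distance, and found them to fail when sites depend directly on their own past. They also used the stationary solutions to draw conclusions about attractors.

This last step exchanges the limits of large size and long time, and there is some support for it. Simulations of small critical networks find that damage spreads from attractor states as it does from random ones [7], and moment calculations tie the fixed points of a network to those of the annealed map [8]. The closing of a cycle must upset the prediction for two-time correlations [9], but it implies nothing for the magnetization, since a transient need never be approached again. Recurrence is automatic in reversible networks [10]. A randomly wired network is far from reversible: about $e^{-k}N$ of its sites are read by no one, so its update is exponentially many-to-one.

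In this Letter we show that the early relaxation can recur nevertheless, in an ensemble without self-interactions. We determine the form of the revival and bound the time at which it breaks the annealed equation. We know of no earlier proof of such a recurrent failure. The example is the parity network, whose linear algebra is classical [11,12]. The new ingredient is that long nilpotent Jordan chains of a sparse random matrix over $\mathbb F_2$ are confined to few coordinates. Formulas for the rank of sparse matrices [13] do not give this, because powers up to the $N$th are involved.

The model has spins $S_i=\pm1$, a fixed $k\ge3$ and the noiseless parallel update

$$S_i(t+1)=S_{i_1}(t)\cdots S_{i_k}(t).\tag{1}$$

All $kN$ input indices are independent and uniform on $\{1,\dots,N\}$. Unless stated otherwise, the initial spins are independent of each other and of the network, with mean $m_0\in(0,1)$. For $m(t)=N^{-1}\sum_iS_i(t)$, the equation of [5] reads

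$$m(t+1)=m(t)^k.\tag{2}$$

At fixed $t$ one indeed has $m(t)\to m_0^{k^t}$ in probability, since the ancestors of two random sites, to depth $t$, are all distinct with probability tending to one.

Put $S_i=(-1)^{x_i}$. Then $x(t+1)=Ax(t)$ over $\mathbb F_2$, where row $i$ of $A$ is $(e_{i_1}+\dots+e_{i_k})^{\mathsf T}$. We write $|x|$ for the *fraction* of nonzero entries of a vector, and $m(x)=1-2|x|$. The state space is the direct sum of $\ker A^N$ and the space $W=\operatorname{im}A^N$ of periodic states. Let $P$ and $Q$ be the respective projections. The restriction $B$ of $A$ to $W$ is invertible, and we denote its order by $\tau$.

For $s\ge0$ let $J_s$ be the set of sites $j$ for which row $j$ of $A^sP$ vanishes, and let $\phi_s$ be its density. These are exactly the sites with $S_j(t+\tau)=S_j(t)$ for all $t\ge s$ and *all* initial states. Our first result is that most sites have this property after a bounded time.

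**(A)** *For every $k\ge3$,*

$$\lim_{L\to\infty}\ \liminf_{N\to\infty}\ \mathbb E\,\phi_L=1.\tag{3}$$

To describe the revival, put $m_\infty(s)=m(B^sQx(0))$ for $s\in\mathbb Z$. This is the magnetization at every time $n\tau+s\ge N$.

**(B)** *Fix $k\ge3$, $m_0\in(0,1)$ and $s\in\mathbb Z$. Up to errors that vanish in probability as $N\to\infty$,*

$$m_\infty(s)=\begin{cases}0,&s<0,\\ \chi_s\,m_0^{k^s},&s\ge0,\end{cases}\tag{4}$$

*where $\chi_s=m(A^sPx(0))$ lies in $[2\phi_s-1,\,1]$.*

By (3), $\chi_s$ is close to one with high probability when $s$ is large. Thus in every period the magnetization rises from zero and rejoins the curve that it followed at the start. A revival may come before the time $\tau$. Let $h$ be the binary entropy, with natural logarithms, and put

$$I=\log2-h\Big(\frac{1+m_0}2\Big)<m_0^2,\qquad T_N=\exp\big(NI+N^{2/3}\big).$$

**(C)** *For $k\ge3$, $m_0\in(0,1)$ and $\eta>0$ there is $\varepsilon>0$ such that, for all large $N$, with probability at least $1-\eta$,*

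$$|m(t+1)-m(t)^k|\ge\varepsilon\tag{5}$$

*at some time $t\in[N,T_N]$, and hence at all times $t+n\tau$, $n\ge0$. If $m_0$ is close enough to one, depending on $k$ and $\eta$, one may take $\varepsilon=(1-1/k)\,k^{-1/(k-1)}$.*

The last constant exceeds $0.38$ for $k=3$ and tends to one with $k$. Since $I\to0$ as $m_0\to0$, there is no $\delta>0$ for which (2) holds with vanishing error up to time $e^{\delta N}$ for every $m_0$. The product of two replicas also obeys (1), even if each gate carries a fixed sign, so the same statements hold for the equation governing the Hamming distance.

To prove these results we first isolate the properties of the wiring that we need. A *labelling* $Z$ gives each site a label from a finite set. For a uniformly random site $i$, let $\nu$ be the law of $Z_i$ and $\mu$ the law of $Z_{\partial i}=(Z_{i_1},\dots,Z_{i_k})$. Let $D(Z)$ be the relative entropy of $\mu$ with respect to $\nu^{\otimes k}$. Put $c=(4e^2k^3)^{-1}$, and call a network *typical* if it has the following three properties.

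1. Every labelling with at most $\log N$ labels satisfies
$$D(Z)\le H(Z_i\mid Z_{\partial i})+N^{-1/2}.\tag{6}$$
2. Every nonzero row vector $y$ with $yA=0$ has $|y|\ge c$.
3. No site is used as an input more than $\log N$ times.

A network is typical with probability tending to one. Inequality (6) is a directed form of the first-moment entropy inequalities of [14,15]. There are at most $e^{NH(Z_i)}$ labellings with a given law $\nu$. For each of them the input patterns are independent with law $\nu^{\otimes k}$. By the method of types, a prescribed empirical law of $(Z_i,Z_{\partial i})$ has probability at most

$$\exp\{-N[D(Z)+H(Z_i)-H(Z_i\mid Z_{\partial i})]\}.$$

A given law that violates (6) is therefore realized with probability at most $e^{-\sqrt N}$, and there are only $\exp O((\log N)^{k+2})$ laws.

For property 2, note that $r$ rows sum to zero only if their $kr$ indices can be matched in equal pairs. For $r\le cN$ the expected number of such sets of rows is at most

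$$\binom Nr\Big(\frac{kr}N\Big)^{kr/2}\le\Big(ek^{3/2}\sqrt{r/N}\Big)^r\le2^{-r}.$$

Each term tends to zero for fixed $r$, and hence so does the sum over $r$. Property 3 follows from the binomial tail bound.

Multiplying a row vector by $A$ enlarges its support by at most a factor $k$. Applying property 2 to the last nonzero vector among $y,yA,yA^2,\dots$ therefore gives

$$yA^L=0\quad\Longrightarrow\quad y=0\ \text{ or }\ |y|\ge ck^{-L}.\tag{7}$$

We draw three consequences from (6). In each, the $o(1)$ terms are uniform over typical networks and over the sets or vectors concerned.

**(i)** *Sparse initial states follow the annealed map. For fixed $t$ and every $x$,*

$$|m(A^{t+1}x)-m(A^tx)^k|\le\sqrt{2h(|x|)}+o(1).\tag{8}$$

Label each site by its history $(x_i(0),\dots,x_i(t))$ along the trajectory of $x$. The input labels determine all of this history except $x_i(0)$, so

$$D(Z)\le h(|x|)+N^{-1/2}.\tag{9}$$

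The two terms on the left of (8) are the means of one $\pm1$-valued function under $\mu$ and under $\nu^{\otimes k}$. Pinsker's inequality gives (8).

**(ii)** *Let $U'\subset U$ be sets of sites with densities $u'\le u\le u_*:=1/(10k^2)$. Suppose that, with at most one exceptional site, every site with exactly one input in $U$ belongs to $U'$, and no site without inputs in $U$ belongs to $U'$. Inputs are counted with multiplicity. Then*

$$h(u-u')\ge u/2-o(1).\tag{10}$$

Let $Z$ be the indicator of $U$. Let $p_1$ and $p_2$ be the fractions of sites with exactly one and with at least two inputs in $U$, and let $q_1,q_2$ be the corresponding probabilities under $\nu^{\otimes k}$. Then

$$p_1\le u+1/N,\qquad q_1=ku(1-u)^{k-1}\ge2.7u,\qquad q_2\le k^2u^2/2\le u/20.$$

Use the variational bound $D\ge\mathbb E_\mu g-\log\mathbb E_{\nu^{\otimes k}}e^g$, where $g$ equals $0$, $-1$ and $\log2$ on patterns with no, one and at least two inputs in $U$. It yields

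$$D(Z)\ge p_2\log2-p_1+(1-e^{-1})q_1-q_2\ge p_2\log2+u/2-1/N.$$

Apart from the exceptional site, a site with one input in $U$ has $Z_i=1$, and a site with none has $Z_i=1$ only if it lies in $U\setminus U'$. By concavity of $h$,

$$H(Z_i\mid Z_{\partial i})\le h(u-u')+p_2\log2+o(1).$$

Now (6) gives (10).

**(iii)** *For $\delta,\gamma>0$ there is $T$ such that the following holds in all sufficiently large typical networks. If $|p(A)x|\ge\delta$ for every nonzero polynomial $p$ over $\mathbb F_2$ of degree at most $T$, then no history $(x_j(0),\dots,x_j(T))$ is shared by more than $\gamma N$ sites.*

Suppose otherwise, and take counterexamples with $T\to\infty$ and $N\to\infty$. Let $X_0\in\mathbb F_2^{\mathbb N}$ be the infinite history of a random site and $X_1,\dots,X_k$ those of its inputs. Pass to a weak subsequential limit of their joint laws, and let $\nu$ now denote the limiting law of $X_0$. Almost surely,

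$$X_0(t+1)=X_1(t)+\dots+X_k(t)\quad\text{for all }t.$$

For every length, some initial segment has $\nu$-probability at least $\gamma$. By König's lemma, the countable set $\mathcal A$ of atoms of $\nu$ is nonempty.

Relative entropy is lower semicontinuous, and entropy on a finite set is continuous. Thus (6) holds in the limit, without error term, for every label depending on finitely many times. By (9), the law of $(X_1,\dots,X_k)$ has relative entropy at most $\log 2$ with respect to $\nu^{\otimes k}$, and so it is absolutely continuous.

It follows that, almost surely, $X_0\in\mathcal A$ if and only if $X_1,\dots,X_k\in\mathcal A$. Indeed, if all inputs lie in $\mathcal A$, then $X_0$ lies in a fixed countable set, and a countable set of non-atoms is null. Conversely, $X_0\in\mathcal A$ forces $X_1+\dots+X_k$ into a fixed countable set. Under $\nu^{\otimes k}$, the event that this happens with $X_l\notin\mathcal A$ is null, as one sees by fixing the other inputs. By absolute continuity it is also null under the actual law.

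Approximate $\mathcal A$ in $\nu$-measure by sets depending on finitely many times. By absolute continuity the approximation is also valid for the inputs, so (6) extends to the indicator of $\mathcal A$. Its conditional entropy is zero. The events $X_l\in\mathcal A$ are therefore independent, each of probability $\nu(\mathcal A)$. Hence $\nu(\mathcal A)=\nu(\mathcal A)^k$, and $\nu(\mathcal A)=1$.

Choose $r$ atoms of total mass greater than $1-\delta$. Some nonzero linear form $\sum_{t=0}^rp_tX(t)$ vanishes on all of them. For the polynomial with these coefficients, $|p(A)x|$ converges to a number smaller than $\delta$. This contradiction proves (iii).

We can now prove (A). We work over the Laurent series $\mathbb F_2((z))$ and write $\operatorname{val}$ for the lowest exponent in a series, with $\operatorname{val}0=\infty$. The resolvent is

$$R=(z-A)^{-1}=\sum_{s\ge0}z^{-s-1}A^sP+(z-B)^{-1}Q,\tag{11}$$

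and its last term contains no negative powers.

If $j\notin J_L$, take the largest $s\ge L$ for which row $j$ of $A^sP$ is nonzero. That row is annihilated by $A$. In a typical network, property 2 then gives at least $cN$ indices $i$ with $\operatorname{val}R_{ji}<-L$. Thus, for independent uniform sites $i$ and $j$,

$$c\,\mathbb E(1-\phi_L)\le\Pr(\operatorname{val}R_{ji}<-L)+o(1).\tag{12}$$

We bound the right side by testing one row against a vector normal to the others, as is done for the least singular value of a real random matrix [16]. Let $A'$ be obtained by redrawing the inputs of site $i$, and put $v=(z-A')^{-1}e_i$. Only row $i$ has changed, so $(z-A)v=\lambda e_i$, where

$$\lambda=zv_i+v_{i_1}+\dots+v_{i_k}.\tag{13}$$

Since $z-A$ is invertible, $\lambda\ne0$ and $R_{ji}=v_j/\lambda$. The matrix $A'$ has the same law as $A$. Condition on $i$ and on a typical $A'$. The indices $j,i_1,\dots,i_k$ remain independent and uniform.

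Define $\kappa,\delta\in(0,1/2)$ by $h(\kappa)=u_*/5$ and $h(\delta)=\kappa^2/8$. Both depend only on $k$, and $\kappa<u_*/5$. For any $\gamma\in(0,\kappa/4)$ we shall find $L=L(k,\gamma)$ such that

$$\Pr(\operatorname{val}\lambda>\operatorname{val}v_j+L)\le2\gamma+o(1).\tag{14}$$

Together with (12) and the monotonicity of $\phi_L$, this proves (3).

First we show that the valuations of the $v_j$ cannot set in gradually. Let $U_n=\{j:\operatorname{val}v_j\le n\}$ have density $u_n$. If $u_n\le\gamma$ for all $n$, then $\Pr(v_j\ne0)\le\gamma$ and (14) holds. Otherwise let $a$ be the last index with $u_a\le\gamma$.

For $j\ne i$, the series $zv_j$ is the sum of $v$ over the inputs of $j$. If exactly one of these lies in $U_n$, then $j\in U_{n-1}$. If none does, then $j\notin U_{n-1}$. So (ii) applies to $U_{n-1}\subset U_n$ whenever $u_n\le u_*$. For such $n>a$ and large $N$ it gives $h(u_n-u_{n-1})\ge\gamma/3$. There is therefore a first index $b$ with $u_b>u_*/2$, and

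$$a<b\le a+L_1,\qquad u_b-u_{b-1}\ge\kappa,\tag{15}$$

where $L_1$ depends only on $k$ and $\gamma$. The second inequality is immediate if $u_b>u_*$, and otherwise follows from (10).

Secondly, we show that the next coefficients of $v$ distinguish most pairs of sites. Write $v=\sum_nv^{(n)}z^n$. Then

$$v^{(n-1)}=A'v^{(n)}+e_i\,\mathbf 1_{n=0}.$$

Read in decreasing order of $n$, the coefficients form a trajectory of $A'$ with a single flip. By property 3, this flip affects $o(N)$ sites over any bounded number of steps.

Take $T$ from (iii) and put $x=v^{(b+T)}$. We check the hypothesis of (iii). Let $p\ne0$ have coefficients $p_0,\dots,p_T$, the first nonzero one being $p_r$, and set

$$w^{(n)}=\sum_{t=r}^Tp_t\,v^{(n+r-t)}.$$

Up to $o(N)$ sites, the trajectory of $p(A')x$ starts at $w^{(b+T-r)}$, passes through $w^{(b)}$, and reaches $w^{(a)}$ within $T+L_1$ steps. The vector $w^{(b)}$ equals one on $U_b\setminus U_{b-1}$, while $w^{(a)}$ is supported in $U_a$. Hence

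$$m(w^{(b)})\le1-2\kappa,\qquad m(w^{(a)})\ge1-\kappa/2.\tag{16}$$

Suppose that $|p(A')x|<\delta$. The magnetization of this trajectory is then initially positive. By (8), for large $N$, it follows $m\mapsto m^k$ with an error of at most $\kappa$ at each of these steps. Such steps preserve both $[-1/2,1]$ and $[-1/2,1-\kappa]$, because $-1/8-\kappa\ge-1/2$ and $(1-\kappa)^3+\kappa\le1-\kappa$. By (16), however, the trajectory enters the second interval and later leaves it. This contradiction shows that $|p(A')x|\ge\delta$.

By (iii), no string $(v_j^{(b)},\dots,v_j^{(b+T)})$ is shared by more than $(\gamma+o(1))N$ sites. If $\operatorname{val}\lambda>b+T$, then (13) determines the string of $i_1$ from $i,i_2,\dots,i_k$. This event therefore has probability at most $\gamma+o(1)$. The event $\operatorname{val}v_j\le a$ has probability at most $\gamma$. Outside these two events, $\operatorname{val}\lambda\le\operatorname{val}v_j+L_1+T$. This proves (14) with $L=L_1+T$, and hence (A).

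To prove (B), consider first $s\ge0$. Let $y_j$ be row $j$ of $A^sP$, and put $\sigma_j=(-1)^{y_jx(0)}$ and $\bar m=m_0^{k^s}$. The periodic state $B^sQx(0)$ has spins $S_j(s)\sigma_j$. The mean of the $\sigma_j$ is $\chi_s$, and $\sigma_j=1$ on $J_s$, so $\chi_s\ge2\phi_s-1$. Moreover,

$$\big(m_\infty(s)-\chi_s\bar m\big)^2=\frac1{N^2}\sum_{j,j'}(S_j(s)-\bar m)(S_{j'}(s)-\bar m)(-1)^{(y_j+y_{j'})x(0)}.\tag{17}$$

Average a term over $x(0)$ in a typical network. If $j,j'\in J_L$, then $y_j+y_{j'}$ is annihilated by $A^L$, and (7) leaves two cases. If this vector is zero, the average vanishes whenever the $2k^s$ ancestors of $j$ and $j'$ at depth $s$ are distinct. If it is nonzero, the average is at most $4m_0^{ck^{-L}N-2k^s}$ in absolute value. The expectation of (17) is thus at most $8\,\mathbb E(1-\phi_L)+o(1)$ for every $L$, and it tends to zero by (A).

For $s<0$, let $y_j$ instead be row $j$ of $B^sQ$. The average of $m_\infty(s)^2$ over $x(0)$ is

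$$\frac1{N^2}\sum_{j,j'}m_0^{\,N|y_j+y_{j'}|}.$$

Suppose that $j\ne j'$ lie in $J_L$ and that $y=y_j+y_{j'}$ has at most $\ell$ nonzero entries, with $\ell$ fixed. The vector $yA^{|s|}+(e_j+e_{j'})^{\mathsf T}$ has bounded support and is annihilated by $A^L$. By (7) it is zero in a large typical network. Hence $(e_j+e_{j'})^{\mathsf T}$ is a sum of $r$ rows of $A$, with $1\le r\le\ell k^{|s|}$.

The $kr$ indices of such rows take at most $kr/2+1$ distinct values. The expected number of these sets of rows is $O(N^{r+1-kr/2})=O(N^{1/2})$, so such pairs $j,j'$ are negligible. We obtain

$$\mathbb E\,m_\infty(s)^2\le m_0^{\ell}+2\,\mathbb E(1-\phi_L)+o(1).$$

Letting $N\to\infty$ and then $\ell,L\to\infty$ completes the proof of (B).

For (C), choose $L$ so that $\chi_L\ge1/2$ with probability at least $1-\eta/2$ for large $N$, and put $\theta=m_0^{k^L}/3$. By (B), the state $Qx(0)$ lies in

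$$E=\{w\in W:\ |m(B^{-1}w)|\le\theta<m(B^Lw)\}$$

with probability at least $1-\eta/2-o(1)$.

We apply the counting argument behind the recurrence theorems of Poincaré and Kac [17]. Let $E'$ consist of the points of $E$ that do not return to $E$ within $M$ iterations of $B^{N+1}$. The first $M$ images of $E'$ are disjoint, so $E'$ contains at most a fraction $1/M$ of $W$. At most $2^N/M$ initial states are therefore projected into $E'$.

By Chebyshev's inequality, with probability tending to one, the initial state is one whose own probability is at most $2^{-N}\exp(NI+N^{3/5})$. Taking $M=\lceil\exp(NI+2N^{3/5})\rceil$ gives $\Pr(Qx(0)\in E')\to0$. Since $x(t)=B^tQx(0)$ for $t\ge N$, with probability at least $1-\eta$ there is a time $t$ such that

$$N+1\le t\le T_N-L,\qquad |m(t-1)|\le\theta<m(t+L).\tag{18}$$

At the first step after $t-1$ at which $|m|$ exceeds $\theta$, inequality (5) holds with $\varepsilon=\theta-\theta^k$.

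For the last assertion of (C), take $\theta=k^{-1/(k-1)}$ instead. Choose $L$ so that $\chi_L\ge(1+\theta)/2$ with probability at least $1-\eta/2$, and then take any $m_0$ with $m_0^{k^L}(1+\theta)/2>\theta$. The same argument applies.

Result (A) also limits what stationary solutions can say about distances. It was suggested in [5] that an attractor has a single average distance, set here by $q=q^k$. This cannot be strengthened to a statement about all pairs of states. *For any $q\in(0,1)$ and any fixed tolerance, with probability tending to one, some attractor of (1) contains two consecutive states whose overlap is $q$ within that tolerance.*

To see this, take $L$ large and choose $m_0$ with $m_0^{k^L+k^{L+1}}=q$. By the tree argument following (2), the overlap of $x(L)$ and $x(L+1)$ tends to $q$. On $J_L$ these states agree with the consecutive periodic states $B^LQx(0)$ and $B^{L+1}Qx(0)$. Now use (3) and let $L$ grow.

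A revival is brief, so one might still hope that annealed solutions predict long-time averages. For networks with more than two states per site this also fails.

**(D)** *For every $m_0\in(0,1)$ and $\eta>0$ there is a deterministic rule, with a fixed number $K$ of random inputs and site states $(S,Y)\in\{\pm1\}\times\{0,1,2\}$, that behaves as follows when started from $Y=0$ and independent spins of mean $m_0$. In the annealed solution, the density of $Y=2$ is at most $0.01$ at all times. In the quenched network, for large $N$ and with probability at least $1-\eta$, it is at least $0.98$ at every time $t\ge T_N+1$.*

The spins follow (1) using their first three inputs. Take $\theta=m_0^{3^L}/3$ from (18), with $k=3$ and with $\eta/2$ in place of $\eta$. Choose an odd $K$ so large that $\zeta=2e^{-K\theta^2/50}<4^{-100}$. Say that a site *sees order* if the mean of its $K$ input spins exceeds $\theta/2$. Its new value of $Y$ is given by the table.

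| Median of the input values of $Y$ | Sees order | Does not see order |
|---|---|---|
| 0 | 0 | 1 |
| 1 | 2 | 1 |
| 2 | 2 | 2 |

By Hoeffding's inequality, $K$ independent inputs estimate the density of a given set to within $\theta/10$, except with probability at most $\zeta$.

In the annealed solution the inputs are independent at every step. Let $t_1$ be the first time at which $m<3\theta/4$. Before then, order is missed with probability at most $\zeta$, so by induction $\Pr(Y\ne0)\le2\zeta$ up to time $t_1$. This gives $\Pr(Y=2)\le\zeta$ at time $t_1+1$. From that time on $0\le m\le\theta/4$, so order is seen with probability at most $\zeta$. A second induction gives $\Pr(Y=2)\le2\zeta$ forever.

In the quenched network, with probability at least $1-4^N\zeta^{N/100}\to1$, the density of *every* set is estimated to within $\theta/10$ by at least $99\%$ of the sites. With probability tending to one, $|m|\le\theta/4$ at some fixed time. One step later at least $99\%$ of the sites have $Y\ge1$, and the table preserves this property.

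By (18), with probability at least $1-\eta/2$, we have $m>\theta$ at a later time not exceeding $T_N$. At least $98\%$ of the sites then both see order and have a median of at least one, so they switch to $Y=2$. At every subsequent step at least $99\%$ have median two. This proves (D).

The solution of [5] is thus exact in the order of limits in which it was derived, but it admits no general extension to exponentially long times, and for multi-valued variables it can select the wrong stationary state. Our proofs use the linearity of the parity rule and the absence of noise. They leave open whether (2) holds at all subexponential times, whether (D) can be realized with Boolean variables alone, and whether the magnetization has similar excursions in Kauffman's original ensemble.

---

[1] S. A. Kauffman, J. Theor. Biol. **22**, 437 (1969).

[2] B. Derrida and Y. Pomeau, Europhys. Lett. **1**, 45 (1986).

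[3] B. Derrida and G. Weisbuch, J. Phys. (Paris) **47**, 1297 (1986).

[4] H. J. Hilhorst and M. Nijmeijer, J. Phys. (Paris) **48**, 185 (1987).

[5] A. Mozeika and D. Saad, *Dynamics of Boolean networks – an exact solution*, arXiv:1101.3681.

[6] A. Mozeika and D. Saad, *Phase transitions and memory effects in the dynamics of Boolean networks*, arXiv:1106.4948.

[7] C. Fretter, A. Szejka and B. Drossel, *Perturbation propagation in random and evolved Boolean networks*, arXiv:0905.0646.

[8] S. Marcus, A. M. Turner, G. Bunin and B. Derrida, *Fixed points of Boolean networks with sparse connections*, arXiv:2603.01008.

[9] U. Bastolla and G. Parisi, *Closing probabilities in the Kauffman model: an annealed computation*, arXiv:cond-mat/9510137.

[10] S. N. Coppersmith, L. P. Kadanoff and Z. Zhang, Physica D **149**, 11 (2001).

[11] O. Martin, A. M. Odlyzko and S. Wolfram, Commun. Math. Phys. **93**, 219 (1984).

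[12] L. Ciandrini et al., *Feedback topology and XOR-dynamics in Boolean networks with varying input structure*, arXiv:0809.1526.

[13] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich and M. Rolvien, Random Struct. Algorithms **62**, 68 (2023).

[14] L. Bowen, Groups Geom. Dyn. **4**, 419 (2010).

[15] Á. Backhausz and B. Szegedy, Random Struct. Algorithms **53**, 389 (2018).

[16] M. Rudelson and R. Vershynin, Adv. Math. **218**, 600 (2008).

[17] M. Kac, Bull. Amer. Math. Soc. **53**, 1002 (1947).
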